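# On the measure of the set where the maximum principle fails in non-smooth PDE optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controls computed with the sequential quadratic Hamiltonian scheme have been assessed by the percentage of points at which Pontryagin's maximum principle (PMP) holds. We show that this percentage controls the error. We consider $L^2$ tracking problems for the Poisson or heat equation on a bounded Lipschitz domain, with a scalar distributed control in a compact set and a bounded lower semi-continuous control cost. The $L^1$ distance from any control to the solution of the convexified problem is at most a constant times a power of the measure of the set where the control violates the PMP. The constants are independent of the target and of the cost, and singular arcs are allowed. Hence a minimiser exists if and only if this measure can be made arbitrarily small.

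For the finite-difference Poisson problem on the unit cube, the bound is uniform in the mesh size $h$, and a tolerance $\tau$ in the PMP enters through $\tau h^{-4}$. For semilinear elliptic problems, a compactness theorem is proved under a sign condition of Kelley type.

MSC2010: 49K20, 49J20, 49K40, 49M25, 35J30.

## 1 Introduction

Optimal control problems with a non-convex or discontinuous control cost need not have a solution [14]. Nevertheless, the Pontryagin maximum principle (PMP) suggests effective algorithms for them. Breitenbach and Borzì [3] apply the sequential quadratic Hamiltonian (SQH) scheme to seven benchmarks, P.1) to P.7). To judge a computed control, they evaluate the amount $\Delta H(z)$ by which it fails to minimise the Hamiltonian at $z$, and report the percentage $N^l_{\%}$ of grid points where $\Delta H\le10^{-l}$. For $l=12$, their Table 1 gives values from 75% to 99.9%. In their Appendix C, they regard the numerical results as a sign that an existence proof may be possible.

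This raises the question studied here. *If a control satisfies the PMP outside a set of small measure, must it be close to an optimal control, and must an optimal control exist?*

Earlier work measures the residual by its size. Ekeland's principle gives controls with uniformly small $\Delta H$, whether or not a minimiser exists [3, Remark 3]. The algorithm in [15] drives $\int\Delta H$ to zero and produces minimising sequences. Weak limits of proximal gradient iterates satisfy conditions weaker than the PMP [12]. For ordinary differential equations, Coron, Deng and Zhang [6] derive existence from a Palais–Smale condition on the integrated residual. They verify it for finite control sets when the limiting Hamiltonians have unique optimisers almost everywhere.

Without a Tikhonov term, the $L^1$ estimates for controls in [5, 7, 13] use growth assumptions that exclude singular arcs. Indeed, Domínguez Corella and G. Wachsmuth [8] prove that stability of a strict minimiser of an affine problem under linear perturbations is equivalent to the bang-bang property. In view of these results, one might expect a negative answer on singular arcs.

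The answer is positive. Let $B(u)=\{\Delta H>0\}$, and let $\bar u$ solve the convexified problem. For the Poisson and heat equations with $L^2$ tracking and a scalar distributed control in a compact set, Theorem 7 gives
$$\|u-\bar u\|_{L^1}\le C\,|B(u)|^{\gamma},\qquad \gamma=\gamma(n)>0 .$$
No assumption is made on the level sets of the adjoint. In particular, if no minimiser exists, then every control violates the PMP on at least a fixed fraction of the domain.

The proof rests on an $L^1$ estimate for the relation $\Delta^2\varphi=v+f$, where $|v|\le1$ and $v\varphi\le0$. With $-\Delta$ in place of $\Delta^2$, testing with $\operatorname{sign}\varphi$ gives $\|v\|_{L^1}\le\|f\|_{L^1}$, as in Brézis and Strauss [4]. This is not available for $\Delta^2$. We use instead a local energy method, in the spirit of Bernis [1], and an alternative between two kinds of scales, modelled on Bourgain's argument for harmonic measure [2]. The scales are counted by entropy increments, a device familiar from [10].

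In Section 2, we formulate the problems. Section 3 contains the fourth-order estimate, and Section 4 the error bound and the existence criterion. In Section 5, we discuss the finite-difference test for P.1) and the semilinear problem P.5). Two technical proofs are deferred to the Appendix.

## 2 Formulation of the control problems and of the PMP residual

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. We define the control-to-state map $S:u\mapsto y$ in three cases, always with homogeneous Dirichlet conditions.

- **(e)** $Z=\Omega$ and $-\Delta y=u$.
- **(p)** $Z=\Omega\times(0,T)$, $\partial_ty-\Delta y=u$ and $y(\cdot,0)=0$.
- **(d)** $\Omega=(0,1)^n$ and $-\Delta_hy=u$, where $\Delta_h$ is the $(2n+1)$-point Laplacian and $1/h\geq 2$ is an integer.

In case (d), a grid function is identified with a function that is constant on the cells of side $h$ centred at the interior nodes, and $Z$ is the union of these cells. In the other cases we put $h=0$. The operator $S$ is compact and injective on $L^2(Z)$, and $\|S\|$ is bounded uniformly in $h$.

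Let $K\subset\mathbb R$ be non-empty and compact with diameter at most $D$, where $D\ge1$. Let $g:K\to\mathbb R$ be bounded and lower semi-continuous, and let $y_d\in L^2(Z)$. We consider
$$\min_{u\in U_{ad}}J(u):=\tfrac12\|Su-y_d\|^2_{L^2(Z)}+\int_Zg(u)\,dz,\qquad U_{ad}:=\{u:Z\to K\text{ measurable}\}.\tag{1}$$
In case (d), $u$ and $y_d$ are grid functions. Problem (1) includes P.1) of [3] and, after rescaling and a change of $y_d$, also P.2).

With the adjoint $p_u:=S^*(Su-y_d)$, we define
$$\Delta H_u:=g(u)+p_uu-\min_{w\in K}\big(g(w)+p_uw\big),\qquad B_\tau(u):=\{\Delta H_u>\tau\},\qquad B(u):=B_0(u).\tag{2}$$
The PMP states that $|B(u)|=0$. In case (d), we have $N^l_{\%}=100\,(1-|B_\tau(u)|/|Z|)$ for $\tau=10^{-l}$.

Let $\hat g$ be the convex envelope of $g$, which is continuous on $\operatorname{conv}K$. The contact set $K_0:=\{w\in K: g(w)=\hat g(w)\}$ is compact. The *convexified problem* is (1) with $\hat g$ and $\operatorname{conv}K$ in place of $g$ and $K$. Its functional $\hat J$ is strictly convex and has a unique minimiser $\bar u$. With $\bar p:=p_{\bar u}$, this minimiser is characterised by
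$$\bar u(z)\in\operatorname*{arg\,min}_{w\in\operatorname{conv}K}\big(\hat g(w)+\bar p(z)w\big)\quad\text{a.e.}\tag{3}$$
The following facts are standard; compare [9].

**Lemma 1.** *For $u\in U_{ad}$, we have almost everywhere*
$$(u-\bar u)(p_u-\bar p)\le\Delta H_u,\qquad g(u)-\hat g(u)\le\Delta H_u .$$
*In cases (e) and (p), problem (1) has a minimiser if and only if $\bar u\in K_0$ a.e. In that case $\bar u$ is the only minimiser, and $|B(\bar u)|=0$.*

*Proof.* The minimum in (2) is unchanged by convexification. Hence
$$g(u)+p_uu-\Delta H_u\le\hat g(w)+p_uw\quad\text{for all }w\in\operatorname{conv}K.$$
The choice $w=u$ gives the second inequality. For the first, take $w=\bar u$ and add $\hat g(\bar u)+\bar p\bar u\le g(u)+\bar pu$.

Write $\bar u=\theta w_-+(1-\theta)w_+$, where $w_-\le\bar u\le w_+$ are the nearest points of $K_0$ on either side. The function $\hat g$ is affine between them. Choose characteristic functions $\chi_k\rightharpoonup\theta$, and put $u_k=\chi_kw_-+(1-\chi_k)w_+$. Then $u_k\rightharpoonup\bar u$ and $J(u_k)\to\hat J(\bar u)$, so $\inf J=\min\hat J$. The remaining claims follow from $J\ge\hat J$, uniqueness and (3). □

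## 3 An $L^1$ estimate for a fourth-order inequality

Let $A$ denote $-\Delta$, $-\partial_t-\Delta$ or $-\Delta_h$, according to the case, and let $A^*$ be its formal adjoint. In cases (e) and (d), put
$$N=\ell=n,\qquad Q_r(z)=z+(-r,r)^n .$$
In case (p), put
$$N=n+1,\qquad \ell=n+2,\qquad Q_r(z)=z+(-r,r)^n\times(-r^2,r^2).$$
We write $Q_r=Q_r(0)$ and consider functions with
$$A^*A\varphi=v+f,\qquad|v|\le1,\qquad v\varphi\le0.\tag{4}$$

In cases (e) and (p), the equation holds in the sense of distributions. There we require $\varphi$, its spatial derivatives up to order two and, in case (p), $\partial_t\varphi$ to be locally square integrable. In case (d), all three functions are grid functions, and the position of the grid is arbitrary.

Conditions (4) are invariant under the dilation that maps $Q_r(z)$ onto $Q_1$, provided $\varphi$ is divided by $r^4$ and $h$ by $r$. Until Corollary 6, constants $c,C>0$ depend only on $n$.

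**Theorem 2.** *There is $\gamma_0=\gamma_0(n)\in(0,1)$ with the following property. If $h\le1$, $\varphi,f\in L^2(Q_8)$, and (4) holds in $Q_5$, then*
$$\int_{Q_1}|v|\,dz\le C\big(\|\varphi\|_{L^2(Q_8)}+\|f\|_{L^2(Q_8)}\big)^{\gamma_0}.$$

The idea is as follows. At a scale where $|v|$ is evenly distributed, the sign condition forces a small $\varphi$ to decay faster than $r^4$. Few scales are uneven, because each of them raises the entropy of $|v|$. Thus $\varphi$ stays small compared with $r^4$ at all scales, and the equation then makes $v$ small.

We begin with an energy estimate, proved in Appendix A.

**Lemma 3.** *Let (4) hold in $Q_4$ with $h\le1/32$, and put $X=\|\varphi\|_{L^2(Q_4)}+\|f\|_{L^2(Q_4)}$. Then*
$$\int_{Q_3}|v\varphi|\,dz\le CX^2,\qquad\|\varphi(\cdot+\xi)-\varphi\|_{L^2(Q_1)}\le Cr^{1/2}X\quad\text{for }\xi\in Q_r,\ 0<r\le1 .$$

Next, put $b=32$ and $r_k=b^{-k}$ for $k\ge0$. For $\alpha\in\{0,\frac13\}^N$, let $\mathcal D^\alpha_k$ be the standard partition of $\mathbb R^N$ into boxes of side $r_k$ in space and $r_k^2$ in time, translated by $\alpha$. Each box splits into $b^\ell$ boxes of the next generation.

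The number $b^k/3$ has distance $1/3$ from the integers. This gives the usual one-third covering property: for each $z$ and $k$, there are $\alpha$ and $R\in\mathcal D_k^\alpha$ with
$$Q_{4r_{k+1}}(z)\subset R\subset Q_{r_k}(z).\tag{5}$$

Let $\omega=|v|\chi_{Q_1}$ and $\nu=\omega\,dz$, and assume that $a:=\int\omega\,dz>0$. For fixed $\alpha$, let $E_k$ denote averaging over the boxes of $\mathcal D_k^\alpha$, and set
$$m_k=E_k\omega,\qquad W_k=\{z:\ m_{k+j}(z)>b^{j/4}m_k(z)\text{ for some }j\ge1\}.$$
Given an integer $j_1\ge1$, we call $R\in\mathcal D_k^\alpha$ *regular* if the mean $m$ of $\omega$ on $R$ is positive and the following conditions hold.

- **R.1)** $m_{k+j_1}\ge m/2$ on $R$.
- **R.2)** $\nu(W_k\cap R)\le\frac14b^{-\ell j_1}\nu(R)$.

The next lemma is proved in Appendix B.

**Lemma 4.** *For each $\alpha$, the sum of $\nu(R)$ over the irregular boxes of all generations is at most $C(n,j_1)\,a\log(3^N/a)$.*

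For $z\in Q_1$, define
$$\Phi_k=r_k^{-4-\ell/2}\|\varphi\|_{L^2(Q_{4r_k}(z))},\qquad F_k=r_k^{-\ell/2}\|f\|_{L^2(Q_{4r_k}(z))}.$$
We always have $\Phi_{k+1}\le L\Phi_k$ with $L=b^{4+\ell/2}$. Regular boxes give more.

**Lemma 5.** *There are $j_1$ and $\delta>0$, depending only on $n$, such that the following holds in the setting of Theorem 2. Let $h\le r_{k+1}$, and let $R\in\mathcal D_k^\alpha$ be a regular box with mean $m$ that satisfies (5). If $\Phi_k+F_k\le\delta m$, then*
$$\Phi_{k+1}\le\tfrac12(\Phi_k+F_k).$$

*Proof.* Rescale $Q_{r_k}(z)$ to $Q_1$, and number the generations so that $R$ has generation zero. Then $|R|=1$, and Lemma 3 applies with $X=\Phi_k+F_k$. In this proof, $C$ does not depend on $j_1$.

Bound the variance of $\varphi$ on each box by the mean square of differences of its values. The translation estimate then gives
$$\|\varphi-E_j\varphi\|_{L^2(R)}\le Cb^{-j/2}X.\tag{6}$$

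Let $\omega'$ be $\omega$ restricted to the part of $R$ outside $W_k$. By R.1) and R.2), we have $E_{j_1}\omega'\ge m/4$ on $R$. For $j\geq1$, a sub-box of generation $j$ on which the mean of $\omega$ exceeds $b^{j/4}m$ lies in $W_k$. Hence $E_j\omega'\le b^{j/4}m$.

Since $E_j\varphi\to\varphi$ almost everywhere, Lemma 3 and (6) yield
$$\begin{aligned}\frac m4\|E_{j_1}\varphi\|_{L^1(R)}&\le\int_R\omega'|E_{j_1}\varphi|\\&\le\int_R|v\varphi|+\sum_{j\ge j_1}\int_R(E_{j+1}\omega')\,|E_{j+1}\varphi-E_j\varphi|\\&\le CX^2+Cm\,b^{-j_1/4}X .\end{aligned}$$
For $j_0\le j_1$, we have $\|E_{j_0}\varphi\|_{L^2(R)}\le b^{\ell j_0/2}\|E_{j_1}\varphi\|_{L^1(R)}$. Using (5), (6) and $X\le\delta m$, we obtain
$$\Phi_{k+1}\le L\|\varphi\|_{L^2(R)}\le C\Big(b^{-j_0/2}+b^{\ell j_0/2}\big(\delta+b^{-j_1/4}\big)\Big)X .$$
Choose first $j_0$ large, and then $j_1$ large and $\delta$ small. □

*Proof of Theorem 2.* Fix $j_1$ and $\delta$ as in Lemma 5. Let $\varepsilon=\|\varphi\|_{L^2(Q_8)}+\|f\|_{L^2(Q_8)}$. We may assume that $a,\varepsilon>0$. With suitable $c$ and $C$, each of the following properties of $z\in Q_1$ fails on a set of $\nu$-measure at most $a/5$.

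1. The number $M$ of pairs $(\alpha,k)$ for which the box of $\mathcal D_k^\alpha$ containing $z$ is irregular satisfies $M\le C\log(3^N/a)$.
2. The mean of $\omega$ on every box containing $z$ is at least $ca$.
3. $|v(z)|\ge ca$.
4. $F_k\le\Lambda:=C\varepsilon a^{-1/2}$ for all $k$.

Property 1 follows from Lemma 4 and Markov's inequality. For property 2, fix $\alpha$. The maximal boxes that meet $Q_1$ and have mean below $ca$ are disjoint, and their total measure is at most $3^N$. They therefore carry $\nu$-mass at most $3^Nca$. Property 3 follows from $\nu(\{\omega<ca\})\le2^Nca$. Property 4 follows from the weak-type maximal inequality for $f^2\chi_{Q_8}$, because $\omega\le1$.

Choose a Lebesgue point $z$ of $v$ with all four properties. Since $a\le2^N$, we may also arrange that $\Phi_0\le\Lambda$. Put $\Theta=\Lambda L^M$. We claim that
$$a\le C\Theta.\tag{7}$$
This is clear if $2\Theta>\delta ca$, so suppose that $2\Theta\le\delta ca$.

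Let $M_k$ count the pairs in property 1 of generation less than $k$. We show by induction that $\Phi_k\le\Lambda L^{M_k}$ as long as $r_k\ge h$. If some box of generation $k$ containing $z$ is irregular, we use $\Phi_{k+1}\le L\Phi_k$. Otherwise, we choose $R$ as in (5). Its mean $m$ satisfies $\Phi_k+F_k\le2\Theta\le\delta m$, and Lemma 5 gives $\Phi_{k+1}\le\Lambda L^{M_k}$. Thus $\Phi_k\le\Theta$ and $F_k\le\Theta$ whenever $r_k\ge h$.

If $h=0$, test (4) with a mollifier $\eta_k$ scaled to $Q_{r_k}(z)$. This gives
$$\Big|\int v\eta_k\Big|\le C(\Phi_k+F_k)\le C\Theta,$$
and hence $|v(z)|\le C\Theta$.

If $h>0$, take $k$ with $h\le r_k<bh$. The box $Q_{4r_k}(z)$ contains all cells of the stencil of $\Delta_h^2$ at $z$. On these cells, $|\varphi|\le Ch^4\Phi_k$ and $|f|\le CF_k$. Again $|v(z)|\le C\Theta$.

Property 3 now gives (7). By property 1,
$$a\le C\varepsilon a^{-1/2}(3^N/a)^{C},$$
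which is the assertion. □

**Corollary 6.** *Let $f\in L^2(Z)$, $|v|\le1$, $\varphi=S^*S(v+f)$ and $v\varphi\le0$. Then*
$$\|v\|_{L^1(Z)}\le C\|f\|_{L^2(Z)}^{\gamma_1},$$
*where $\gamma_1=\gamma_1(n)\in(0,1)$, and $C$ depends only on $\Omega$ and, in case (p), on $T$.*

*Proof.* We may assume that $0<\varepsilon:=\|f\|_{L^2}\le1$. From
$$\|S(v+f)\|_{L^2}^2=(\varphi,v+f)\le\varepsilon\|\varphi\|_{L^2}$$
we get $\|\varphi\|_{L^2}\le\|S\|^2\varepsilon$. Put $\kappa=4+\ell/2$ and $r=\varepsilon^{1/(2\kappa)}$.

If $r<h$, the difference equation gives $\|v\|_{L^2}\le Ch^{-4}\varepsilon\le C\varepsilon^{1/2}$.

If $r\ge h$, tile $\mathbb R^N$ by boxes $Q_r(z_i)$. Those with $Q_{8r}(z_i)\subset Z$ cover $Z$ up to a set of measure $Cr$. By interior regularity, the rescaled Theorem 2 applies to each of them. It bounds the mean of $|v|$ on $Q_r(z_i)$ by $C(r^{-\kappa}\varepsilon)^{\gamma_0}$. Therefore
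$$\|v\|_{L^1}\le C\varepsilon^{1/(2\kappa)}+C\varepsilon^{\gamma_0/2}.\qquad\square$$

## 4 The violation set as an error bound

We now state the main result.

**Theorem 7.** *There is $\gamma=\gamma(n)>0$ such that, in cases (e) and (p), every $u\in U_{ad}$ satisfies*
$$\|u-\bar u\|_{L^1(Z)}\le C\,|B(u)|^\gamma.\tag{8}$$
*In case (d), every $u\in U_{ad}$ and every $\tau\ge0$ satisfy*
$$\|u-\bar u\|_{L^1(Z)}\le C\big(|B_\tau(u)|+\tau h^{-4}\big)^\gamma.\tag{9}$$
*The constant $C$ depends only on $\Omega$, $D$ and, in case (p), $T$. In particular, it is independent of $y_d$, $g$ and $h$.*

*Proof.* Put $\tilde v=(u-\bar u)/D$ and $\tilde\varphi=(p_u-\bar p)/D=S^*S\tilde v$. Then $|\tilde v|\le1$. By Lemma 1, $\tilde v\tilde\varphi\le\tau$ outside $B_\tau(u)$.

For $\tau=0$, apply Corollary 6 with $f=\tilde v\chi_{B(u)}$ and $v=\tilde v-f$. Since $\|f\|_{L^2}\le|B(u)|^{1/2}$, this proves (8), and also (9) for $\tau=0$, with $\gamma=\gamma_1/2$.

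For $\tau>0$ in case (d), we may assume that $s:=(\tau h^{-4})^{1/2}\le1$. Define
$$v=\tilde v\,\chi_{\{|\tilde v|>s\}\setminus B_\tau(u)},\qquad\varphi=\tilde\varphi\,\chi_{\{|\tilde\varphi|>\tau/s\}}.$$
Where both functions are non-zero, we have $|\tilde v\tilde\varphi|>\tau$ and $\tilde v\tilde\varphi\le\tau$. Thus $v\varphi\le0$. Moreover, $\varphi=S^2(v+f)$ with
$$f=\tilde v-v+S^{-2}(\varphi-\tilde\varphi).$$
Since $\|S^{-1}\|\le4nh^{-2}$, we have
$$\|f\|_{L^2}\le|B_\tau(u)|^{1/2}+s+Ch^{-4}\tau/s\le|B_\tau(u)|^{1/2}+Cs.$$
Corollary 6 and $\|\tilde v-v\|_{L^1}\le|B_\tau(u)|+s$ give (9). □

**Corollary 8.** *In cases (e) and (p), every $u\in U_{ad}$ satisfies*
$$|B(u)|\ge c\Big(\int_Z\operatorname{dist}(\bar u,K_0)\,dz\Big)^{1/\gamma},$$
*where $c>0$ has the same dependence as $C$ in Theorem 7. Problem (1) has a minimiser if and only if $\inf_{u\in U_{ad}}|B(u)|=0$. Every sequence with $|B(u_k)|\to0$ converges to this minimiser in $L^q(Z)$ for all $q<\infty$.*

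*Proof.* By Lemma 1, $u\in K_0$ outside $B(u)$. Hence the integral is at most $\|u-\bar u\|_{L^1}+D|B(u)|$. Now use (8), Lemma 1 and the uniform boundedness of the controls. □

The next two examples show that (8) cannot in general be linear in $|B(u)|$, and that the power $h^4$ in (9) cannot be lowered.

**Example 9.** In case (e), let $\Omega=(0,1)$, $K=[0,1]$, $g=0$ and $y_d=S\chi_{(\rho,1)}$ with $\rho>0$ small. Then $\bar u=\chi_{(\rho,1)}$ and $\bar p=0$.

The Green function $G$ of $S$ is symmetric and satisfies $x(1-x)t(1-t)\le G(x,t)\le x(1-x)$. Hence the kernel $G_2$ of $S^2$ satisfies
$$\tfrac1{30}\,x(1-x)t(1-t)\le G_2(x,t)\le x(1-x)t(1-t).$$
Take an interval $I\subset(\frac14,\frac34)$ of length $80\rho^2$, and put $u=1-\chi_I$. Then
$$p_u=S^2(\chi_{(0,\rho)}-\chi_I)\le x(1-x)\Big(\frac{\rho^2}{2}-\frac{|I|}{160}\Big)=0 .$$
Thus $B(u)\subset I$, whereas $\|u-\bar u\|_{L^1}\ge\rho$. Consequently, for $n=1$, estimate (8) fails for every $\gamma>1/2$.

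**Example 10.** In case (d), let $1/h$ be even, $K=[-1,1]$, $g=0$ and $y_d=0$, so that $\bar u=0$. The grid function $u=\prod_i\sin(\pi x_i/(2h))$ satisfies $-\Delta_hu=2nh^{-2}u$. Hence $p_u=h^4u/(4n^2)$, and $\Delta H_u\le h^4/(2n^2)$ at every node. At this tolerance the percentage is 100, although $\|u-\bar u\|_{L^1}=2^{-n}$.

## 5 The percentage test: a case study

### 5.1 Application to the finite-difference test for P.1)

Estimate (9) compares a grid control with the discrete convexified solution. We now show that the grid percentages also carry information about the continuous problem.

**Theorem 11.** *Let $\Omega=(0,1)^n$ and $y_d\in C(\overline\Omega)\cap C^2(\Omega)$, and use the nodal values of $y_d$ in case (d). Suppose that, along a sequence $h\to0$, there are admissible grid controls $u_h$ and tolerances $\tau_h$ with*
$$|B_{\tau_h}(u_h)|\to0,\qquad\tau_h=o(h^4).$$
*Then the continuous problem (e) has a minimiser, and $u_h$ converges to it in $L^1(\Omega)$.*

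*Consequently, if (e) has no minimiser, there are $c,h_0>0$ such that $|B_\tau(u)|\ge c$ for all $h\le h_0$, all $\tau\le ch^4$ and all admissible grid controls $u$.*

*Proof.* Let $\bar u_h,\bar p_h,S_h$ refer to case (d), and $\bar u,\bar p,S$ to case (e). We extend grid functions by zero and first prove that $\bar u_h\to\bar u$ in $L^1$.

The discrete energy estimate, discrete Rellich compactness and consistency give the standard fact that $w_h\rightharpoonup w$ in $L^2$ implies $S_hw_h\to Sw$ in $L^2$. Compare $\bar u_h$ with the cell averages of $\bar u$. Weak lower semi-continuity and uniqueness then give $\bar u_h\rightharpoonup\bar u$, and therefore $\bar p_h\to\bar p$ in $L^2$.

Put $v=(\bar u_h-\bar u)/D$ and $\varphi=(\bar p_h-\bar p)/D$. Condition (3) for the two problems gives $v\varphi\le0$ on the union of the cells. Away from the boundary,
$$\Delta_h^2\bar p_h=\bar u_h+\Delta_hy_{d,h},\qquad\Delta^2\bar p=\bar u+\Delta y_d ,$$
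where $y_{d,h}$ is the grid target. In particular, $\bar p\in H^4_{loc}$, so $\Delta_h^2\bar p\to\Delta^2\bar p$ in $L^2_{loc}$. Also, $\Delta_hy_{d,h}\to\Delta y_d$ locally uniformly. Hence
$$\Delta_h^2\varphi=v+f_h,\qquad f_h\to0\text{ in }L^2_{loc}.$$

Fix $Q_{9r}(z)\Subset\Omega$, and let $h$ be small. For almost every $\xi\in(-h/2,h/2)^n$, the values of $\varphi,v,f_h$ at the nodes shifted by $\xi$ form grid functions satisfying (4). Apply the rescaled Theorem 2 to them, and average over $\xi$ using Jensen's inequality. This gives
$$\int_{Q_{r/2}(z)}|v|\le C(r)\big(\|\varphi\|_{L^2(Q_{9r}(z))}+\|f_h\|_{L^2(Q_{9r}(z))}\big)^{\gamma_0}\to0 .$$
Since the controls are bounded, $\bar u_h\to\bar u$ in $L^1(\Omega)$. By (9), also $u_h\to\bar u$.

Outside $B_{\tau_h}(u_h)$, Lemma 1 gives $g(u_h)-\hat g(u_h)\le\tau_h$. Passing to an almost everywhere convergent subsequence and using lower semi-continuity, we obtain $\bar u\in K_0$ a.e. Thus $\bar u$ solves (1). The last assertion follows by contradiction. □

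**Example 12.** The second alternative of Theorem 11 occurs for the cost used in P.1), with a suitable target. Let $\Omega=(0,1)^2$, $K=[0,100]$, and
$$g(w)=\begin{cases}\beta w&\text{if }w>20,\\0&\text{otherwise,}\end{cases}\qquad\beta>0 .$$
Then $\hat g(w)=\frac54\beta\max(w-20,0)$ and $K_0=[0,20]\cup\{100\}$.

Choose $\bar p\in C_c^\infty(\Omega)$ with $-\frac54\beta\le\bar p\le0$, equal to $-\frac54\beta$ on a ball. Let $\chi\not\equiv0$ be a smooth function supported in this ball, with $0\le\chi\le1$. Put
$$\bar u=20+40\chi,\qquad y_d=S\bar u+\Delta\bar p .$$
Then (3) holds, and $\bar u\notin K_0$ on a set of positive measure. Thus there is no minimiser. By Corollary 8 and Theorem 11, no algorithm can bring the percentage arbitrarily close to 100, either in the continuous problem or as $h\to0$ with tolerances $o(h^4)$.

In contrast, the controls $u_k$ from the proof of Lemma 1 minimise $g(w)+\bar pw$ pointwise. They therefore satisfy $\Delta H_{u_k}\le D|p_{u_k}-\bar p|$, and the right-hand side tends to zero uniformly by the elliptic $L^\infty$ estimate.

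### 5.2 Application to the semilinear problem P.5)

Let $Z=\Omega$ and $y_d\in L^\infty(\Omega)$. We replace the state and adjoint equations by
$$-\Delta y+d(y)=u,\qquad-\Delta p+d'(y)p=y-y_d,$$
with homogeneous Dirichlet conditions, where $d\in C^3(\mathbb R)$ is non-decreasing. Definition (2) is unchanged. Let $\Sigma$ be the set of $p\in\mathbb R$ for which $\hat g(w)+pw$ has more than one minimiser.

**Theorem 13.** *Let $u_k\in U_{ad}$ satisfy $|B(u_k)|\to0$ and $u_k\rightharpoonup u^*$ in $L^2(\Omega)$. Let $y^*,p^*$ be the state and adjoint of $u^*$. Assume that*
$$\lambda:=1-d''(y^*)p^*>0\quad\text{a.e. on }\{p^*\in\Sigma\}.\tag{10}$$
*Then $u_k\to u^*$ in $L^1(\Omega)$, $u^*\in U_{ad}$, and $u^*$ satisfies the PMP almost everywhere.*

*Proof.* The states $y_k$ and adjoints $p_k$ are bounded in $L^\infty$ and in $W^{2,q}_{loc}$ for every $q<\infty$. They therefore converge to $y^*$ and $p^*$ in $C^1_{loc}$. It suffices to treat subsequences with $\sum_k|B(u_k)|<\infty$.

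For almost every $x$ and all large $k$, the value $u_k(x)$ lies in $K_0$ and minimises $\hat g(w)+p_k(x)w$. Its distance from the interval $I(x)$ of minimisers of $\hat g(w)+p^*(x)w$ thus tends to zero. The functional $u\mapsto\int\operatorname{dist}(u,I)$ is convex and continuous, so $u^*(x)\in I(x)$ a.e. In particular, $u_k\to u^*$ a.e. on $\{p^*\notin\Sigma\}$.

Put $\varphi_k=p_k-p^*$. As in Lemma 1, $(u_k-u^*)\varphi_k\le0$ outside $B(u_k)$. Further,
$$-\Delta\varphi_k=\big(y_k-d'(y_k)p_k\big)-\big(y^*-d'(y^*)p^*\big).$$
Every state and adjoint pair satisfies
$$\begin{aligned}-\Delta\big(y-d'(y)p\big)={}&\big(1-d''(y)p\big)\big(u-d(y)\big)+d'''(y)p|\nabla y|^2\\&+2d''(y)\nabla y\cdot\nabla p+d'(y)\big(d'(y)p-y+y_d\big).\end{aligned}$$
Consequently,
$$\Delta^2\varphi_k=\lambda(u_k-u^*)+f_k,\qquad f_k\to0\text{ in }L^\infty_{loc}.$$

On the open set $\{\lambda>0\}$, the function $v=\lambda(u_k-u^*)\chi_{\Omega\setminus B(u_k)}$ satisfies $v\varphi_k\le0$. We move the part on $B(u_k)$ into $f_k$ and divide the equation by a constant so that $|v|\le1$. Theorem 2, applied on small cubes, gives $u_k\to u^*$ in $L^1_{loc}(\{\lambda>0\})$.

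By (10) and boundedness, $u_k\to u^*$ in $L^1(\Omega)$. Hence $u^*(x)\in K_0\cap I(x)$ a.e., which is the PMP. □

In P.5), we have $d(y)=y^3$ and $K=[-100,100]$. The cost is the even extension of the one in Example 12, with $\beta=10^{-3}$. Thus $\Sigma=\{0,\pm\frac54\beta\}$. The maximum principle for elliptic equations gives $|y^*|\le100^{1/3}<5$, so $|6y^*p^*|<0.04$ on $\{p^*\in\Sigma\}$.

Condition (10) therefore holds for every weak limit. It follows that P.5) has an exact PMP solution if and only if $\inf_u|B(u)|=0$. In this non-linear case, we do not claim that such a solution is a minimiser.

**Remark 14.** The function $\lambda$ is the second derivative of the Hamiltonian with respect to $y$, so (10) is an analogue of Kelley's condition for singular arcs [11]. Its sign matters. On $(0,1)$, take $d=0$, $g=0$ and $K=[-1,1]$, and replace the tracking term by $-\frac12y^2$. The controls $u_k=\operatorname{sign}\sin(k\pi x)$ have adjoints $-S^2u_k$, whose sign is that of $-u_k$. They all satisfy the PMP exactly, yet they have no strongly convergent subsequence.

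## Conclusion

For $L^2$ tracking with the Poisson or heat equation and a scalar distributed control in a compact set, the measure of the set where the PMP fails bounds the distance to the convexified solution. It can be made arbitrarily small exactly when a minimiser exists. For the finite-difference Poisson problem, the bound is mesh independent when the tolerance is small compared with $h^4$.

The constants are not explicit, and the best exponent remains open. In particular, a percentage on a single grid does not decide existence for the particular target of P.1). Bilinear controls and $L^1$ tracking terms are not covered.

## A Proof of Lemma 3

In cases (e) and (p), let $\Gamma(\varphi,\psi)=2\nabla\varphi\cdot\nabla\psi$. In case (d), let
$$\Gamma(\varphi,\psi)=\sum_e\nabla_e\varphi\,\nabla_e\psi,\qquad\nabla_e\varphi=\frac{\varphi(\cdot+he)-\varphi}{h},$$
where $e$ runs over the $2n$ vectors $\pm e_i$. In all cases,
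$$A(\varphi\psi)=\varphi A\psi+\psi A\varphi-\Gamma(\varphi,\psi).$$

Choose $\zeta\in C_c^\infty(Q_{15/4})$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q_{7/2}$. Put $\mathcal G=\Gamma(\varphi,\varphi)^{1/2}$ and $Y=\|\zeta^2A\varphi\|_{L^2}$. The product rule gives
$$\|\zeta\mathcal G\|_{L^2}^2=2\int\zeta^2\varphi A\varphi-\int\varphi^2A^*(\zeta^2)\le2XY+CX^2.\tag{11}$$
Testing (4) with $\zeta^4\varphi$ and using $v\varphi=-|v\varphi|$, we obtain
$$Y^2+\int\zeta^4|v\varphi|=\int\zeta^4f\varphi-\int A\varphi\,\big(\varphi A(\zeta^4)-\Gamma(\zeta^4,\varphi)\big).$$

We have
$$|A(\zeta^4)|\le C(\zeta^2+h^2),\qquad|\Gamma(\zeta^4,\varphi)|\le C(\zeta^3+h^3)\mathcal G.$$
Both left-hand sides vanish outside the $h$-neighbourhood of $\operatorname{supp}\zeta$. In case (d), the functions $h^2A\varphi$ and $h\mathcal G$ have $L^2$ norm at most $CX$ on this neighbourhood. In the other cases, the terms containing $h$ are absent. Therefore
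$$Y^2+\int\zeta^4|v\varphi|\le CX^2+CXY+CY\|\zeta\mathcal G\|_{L^2}.$$
By (11) and Young's inequality,
$$Y^2+\|\zeta\mathcal G\|_{L^2}^2+\int\zeta^4|v\varphi|\le CX^2 .$$
This proves the first estimate of the lemma. In case (e), it also proves the translation estimate.

In case (p), take $\chi\in C_c^\infty(Q_{7/2})$ equal to one on $Q_3$. Integration by parts gives
$$\|\partial_t(\chi\varphi)\|_{L^2}^2+\|\Delta(\chi\varphi)\|_{L^2}^2=\|A(\chi\varphi)\|_{L^2}^2\le CX^2,$$
which also controls translations in time.

In case (d), consider a coordinate shift of length $s=jh+s'\le1$, where $j\ge0$ is an integer and $0\le s'<h$. The shift by $s'$ changes $\varphi$ only on a fraction $s'/h$ of each cell. On $Q_2$, for shifts that stay in $Q_2$, the $L^2$ norm of the difference is therefore at most
$$\big(jh+\sqrt{s'h}\big)\|\mathcal G\|_{L^2(Q_3)}\le Cs^{1/2}X.$$
Shifting one coordinate at a time completes the proof. □

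## B Proof of Lemma 4

Put $e_k=\int m_k\log m_k\,dz$ and $\psi(t)=t\log t-t+1\ge0$. For $l>k$,
$$e_l-e_k=\int_{\{m_k>0\}}m_k\,\psi(m_l/m_k)\,dz.\tag{12}$$
Thus $e_k$ is non-decreasing. We have $e_k\le0$, because $m_k\le1$. Since $m_0$ is supported on at most $3^N$ unit boxes, Jensen's inequality gives
$$e_0\ge-\mathcal E,\qquad\mathcal E:=a\log(3^N/a).$$

Boxes with mean zero carry no mass and can be ignored. A box $R$ of generation $k$ that violates R.1) contributes at least $\psi(\frac12)b^{-\ell j_1}\nu(R)$ to (12) with $l=k+j_1$. Since $\sum_k(e_{k+j_1}-e_k)\le j_1\mathcal E$, these boxes have total $\nu$-mass at most $C(n,j_1)\mathcal E$.

For R.2), put $c_0=\frac18\log b$ and define, $\nu$-almost everywhere,
$$s_i=\max\big(\log(m_{i+1}/m_i)-c_0,\,0\big).$$
If $z\in W_k$, then $s_k(z)+\dots+s_{k+j-1}(z)>c_0j$ for some $j\ge1$. Cover the set $\{k:z\in W_k\}$ by disjoint intervals of this kind, starting each at the first index not yet covered. This shows that
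$$\sum_k\chi_{W_k}\le c_0^{-1}\sum_is_i .$$

For $0<t\le b^\ell$, we have $t\max(\log t-c_0,0)\le C\psi(t)$. Since $m_{i+1}\le b^\ell m_i$, identity (12) gives
$$\int s_i\,d\nu=\int m_{i+1}s_i\,dz\le C(e_{i+1}-e_i).$$
Hence $\sum_k\nu(W_k)\le C\mathcal E$. The boxes that violate R.2) therefore have total $\nu$-mass at most $4b^{\ell j_1}C\mathcal E$. □

## References

[1] F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations*, 9:271–312, 1984.

[2] J. Bourgain. On the Hausdorff dimension of harmonic measure in higher dimension. *Inventiones Mathematicae*, 87:477–483, 1987.

[3] T. Breitenbach and A. Borzì. On the SQH scheme to solve nonsmooth PDE optimal control problems. *Numerical Functional Analysis and Optimization*, 40:1489–1531, 2019. Numbering refers to the preprint.

[4] H. Brézis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan*, 25:565–590, 1973.

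[5] E. Casas, A. Domínguez Corella, and N. Jork. New assumptions for stability analysis in elliptic optimal control problems. arXiv:2205.03813, 2022.

[6] J.-M. Coron, L. Deng, and X. Zhang. A Palais–Smale type condition for optimal control problems. arXiv:2610.13070, 2026.

[7] A. Domínguez Corella, N. Jork, and V. Veliov. Stability in affine optimal control problems constrained by semilinear elliptic partial differential equations. arXiv:2204.12964, 2022.

[8] A. Domínguez Corella and G. Wachsmuth. Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418, 2023.

[9] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[10] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175:1001–1059, 2012.

[11] H. J. Kelley. A second variation test for singular extremals. *AIAA Journal*, 2:1380–1382, 1964.

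[12] C. Natemeyer and D. Wachsmuth. A proximal gradient method for control problems with non-smooth and non-convex control cost. *Computational Optimization and Applications*, 80:639–677, 2021.

[13] N. T. Qui and D. Wachsmuth. Stability for bang-bang control problems of partial differential equations. arXiv:1707.03698, 2017.

[14] D. Wachsmuth. Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. *SIAM Journal on Control and Optimization*, 57:854–879, 2019.

[15] D. Wachsmuth. A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010, 2024.
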